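# A LOG-STAR GAP IN THE DEPTH OF GNNS THAT EVALUATE RECURSIVE RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monotonic graph neural network (MGNN) with a fixed number of layers amounts to one round of application of a finite Datalog program. Recursive programs can require more layers on larger graphs, and we determine how slowly this number can grow. We consider permutation-equivariant GNNs of any order, with arbitrary aggregation and update functions and without node identifiers. Suppose that such GNNs compute an operator that is monotonic under homomorphisms, using at most $(1-\varepsilon)\log^* n$ layers on graphs with at most $n$ entities. We prove that the operator then equals one round of a finite program.

The threshold is sharp. We construct a Datalog program whose recursion cannot be eliminated, but which can be evaluated with $\log^* n+5$ layers. It can also be evaluated by repeating one fixed block of max layers $O(\log^* n)$ times. That block uses negative weights, and MGNNs of fixed order and dimension need $\Omega(\log n)$ layers for the same program. We also realise the polynomial-time computable growth rates between $\log^* n$ and $\log n$, and we show that every polynomial-time problem is equivalent to a Datalog program under reductions of depth $O(\log^* n)$. In particular, a Datalog program can be neither bounded nor hard for logarithmic space.

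## 1 INTRODUCTION

Rules and graph neural networks (GNNs) both derive new facts from a knowledge graph. Tena Cucala et al. (2022) connected the two by introducing *monotonic GNNs* (MGNNs), which have nonnegative weights and aggregate by maximum. Their transformation is *monotonic under homomorphisms*: adding facts or merging entities never invalidates a prediction. They proved that it coincides with one round of application of a finite Datalog program, so every prediction has a symbolic explanation.

Much of the power of Datalog comes from applying rules repeatedly. To imitate this, a GNN must use more layers as the number $n$ of entities grows. For example, the transitive closure of a relation can be computed with $O(\log n)$ layers by repeated squaring. For the evaluation of Datalog itself, nothing lies between constant and logarithmic: a program that always terminates within $o(\log n)$ rounds is equivalent to a nonrecursive one (see Kanellakis, 1988). A general GNN, however, can count and subtract. This raises two questions.

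- How many layers can a GNN use before monotonicity under homomorphisms stops guaranteeing a finite set of explaining rules?
- Can negative weights shorten the evaluation of rules that themselves contain no negation?

We answer both questions for equivariant GNNs of arbitrary order without node identifiers. The threshold turns out to be the iterated logarithm $\log^* n$. Call an operator *bounded* if it equals one round of a finite program.

| Model | Number of layers that forces boundedness | Number of layers that suffices for some unbounded program |
|---|---|---|
| MGNNs of fixed order and dimension | $o(\log n)$ | $O(\log n)$ |
| Arbitrary equivariant GNNs | $(1-\varepsilon)\log^* n$ | $\log^* n+5$ |

*Table 1: Depth thresholds for operators that are monotonic under homomorphisms.*

Our main result is the second row of Table 1 (Theorems 5 and 9). The speed-up over the first row does not depend on exotic update functions. Up to a constant factor, it is attained by iterating one block of layers with Boolean features, integer weights, and max aggregation. Thus, at fixed order and dimension, negative weights can reduce the depth needed for a positive program from $\Omega(\log n)$ to $O(\log^* n)$, and no unbounded program admits depth $o(\log^* n)$.

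We then look above the threshold. Datalog programs realise intermediate depths such as $\log\log n$ and $\sqrt{\log n}$ (Theorem 10). Moreover, every polynomial-time problem is equivalent to a Datalog program under reductions of depth $O(\log^* n)$ (Theorem 11). It follows that the dichotomy between first-order definability and hardness for logarithmic space, which holds for finite-domain constraint satisfaction problems (Larose & Tesson, 2009), fails for Datalog.

All proofs can be found in the appendix.

## 2 GNN-BASED TRANSFORMATIONS OF GROWING DEPTH

We fix a finite signature of $\delta$ unary and binary predicates. A *dataset* $D$ is a finite set of facts, and $\mathsf{cn}(D)$ is the set of its constants. An *operator* $T$ maps each dataset $D$ to a dataset whose constants are in $\mathsf{cn}(D)$. It is *monotonic under homomorphisms* if $h(D)\subseteq D'$ implies $h(T(D))\subseteq T(D')$ for every mapping $h$ of constants.

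Logarithms are to base 2. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, and let $\log^* n$ be the least $h$ with $\mathrm{tow}(h)\ge n$.

To cover rules such as transitivity, we use a higher-order encoding (cf. Morris et al., 2019).

**Definition 1.** *For $k\ge2$, the* order-$k$ encoding *of $D$ has vertex set $\mathsf{cn}(D)^k$. For each colour $i\in\{1,\dots,k\}$, the set $N_i(v)$ consists of all tuples that agree with $v$ outside position $i$, including $v$ itself. The initial vector $\mathbf v^0$ has one bit for each atom $A(x_i)$, $R(x_i,x_j)$, and $x_i=x_j$, recording whether $v$ satisfies that atom in $D$.*

**Definition 2.** *A* GNN *of order $k$ with $L$ layers computes real vectors*

$$\mathbf v^\ell=F^\ell\big(\mathbf v^{\ell-1},M_1,\dots,M_k\big),\qquad 1\le\ell\le L,$$

*where $M_i$ is the multiset of the vectors $\mathbf w^{\ell-1}$ with $w\in N_i(v)$, and $F^\ell$ is an arbitrary function. Its* dimension *is the largest length of these vectors. It is a* max GNN *if every layer has the form*

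$$\mathbf v^\ell=\sigma\Big(\mathbf A^\ell\mathbf v^{\ell-1}+\sum_{i=1}^k\mathbf B^\ell_i\max M_i+\mathbf b^\ell\Big),\tag{1}$$

*with $\sigma$ and $\max$ applied coordinatewise.*

*Each predicate has a designated coordinate in layer $L$. The GNN outputs $R(a,b)$ if a function $\mathsf{cls}:\mathbb R\to\{0,1\}$ maps the coordinate of $R$ at vertex $(a,b,\dots,b)$ to $1$. A fact $A(a)$ is read at $(a,\dots,a)$ in the same way. An* MGNN *is a max GNN with nonnegative matrices and nondecreasing $\sigma$ and $\mathsf{cls}$.*

Sum aggregation, attention, and global readout are all special cases. A GNN of order 2 also simulates the transformation of Tena Cucala et al. (2022) layer by layer, by storing at $(a,b)$ the vectors of their vertices $v_a$, $v_b$, $v_{a,b}$, and $v_{b,a}$.

Rules are constant-free and contain neither negation nor inequality, and every head variable occurs in the body. For a rule $r$ or a program $\mathcal P$, we write $T_r$ and $T_{\mathcal P}$ for one round of application. A *recursive program* may additionally use auxiliary predicates of any arity. Its operator $T^\infty_{\mathcal P}$ applies the rules until nothing changes and returns the derived facts over the fixed signature. This operator is monotonic under homomorphisms.

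**Definition 3.** *An operator $T$ is* computed with $L(n)$ layers *if, for every sufficiently large $n$, some GNN with at most $L(n)$ layers outputs $T(D)$ on every dataset $D$ with at most $n$ constants. It is* bounded *if $T=T_{\mathcal P}$ for a finite program $\mathcal P$ without auxiliary predicates.*

Unless we say otherwise, the order, the dimension, and the functions of the GNN may all depend on $n$.

## 3 EXTRACTING A FINITE PROGRAM BELOW THE THRESHOLD

An operator $T$ *captures* a rule $r$ if $T_r(D)\subseteq T(D)$ for every $D$. We use the following criterion (Tena Cucala et al., 2022, Proposition 7). Let $T$ be monotonic under homomorphisms, and regard the variables of $r$ as distinct constants. Then $T$ captures $r$ whenever $T$ derives the head of $r$ from its body.

A rule has *tree-depth at most $q$* if its non-head variables can be arranged in a rooted forest, with at most $q$ vertices per branch, so that any two of them that share an atom lie on a common branch. The next proposition extracts such a rule from a GNN that is known to be correct only up to a given size.

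**Proposition 4.** *Let $T$ be monotonic under homomorphisms, let $\alpha\in T(D)$, let $a=|\mathsf{cn}(D)|$, and let $q\ge1$. Suppose that a GNN with fewer than $q$ layers agrees with $T$ on all datasets with at most $a\cdot2^{(2a)^q}$ constants. Then $T$ captures a rule of tree-depth at most $q$ that derives $\alpha$ on $D$. The rule can be chosen with $M$ variables, where*

$$\log^*M\le q+\log^*q+O(1)$$

*and the constant depends only on the signature.*

The proof constructs two datasets that the GNN cannot distinguish. The first contains a copy of $D$, so $\alpha$ is derived on it. The second maps homomorphically into the body of a rule of tree-depth at most $q$. The important point is their size: it is bounded by a tower of exponentials whose height does not grow with $q$. Passing from $D$ to these datasets therefore changes $\log^* n$ only by a constant when $q\le a$.

**Theorem 5.** *Let $\varepsilon>0$. If an operator is monotonic under homomorphisms and is computed with $(1-\varepsilon)\log^*n$ layers, then it is bounded.*

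Somewhat deeper GNNs may need infinitely many rules, but each prediction still has a shallow explanation.

**Corollary 6.** *Let $0<\varepsilon<1$, and let $T$ be monotonic under homomorphisms and computed with $(\log\log n)^{1-\varepsilon}$ layers. Then every fact of $T(D)$ is derived on $D$ by a captured rule of tree-depth $O((\log 2a)^{1/\varepsilon})$, where $a=|\mathsf{cn}(D)|$.*

For MGNNs of small dimension, the threshold is much higher. Each maximum in (1) is attained at a single neighbour, so few constants suffice to certify a prediction.

**Theorem 7.** *Let $T$ be monotonic under homomorphisms and computed by MGNNs of fixed order with $L(n)$ layers and dimension $d(n)$. If $L(n)\log(2d(n))=o(\log n)$, then $T$ is bounded.*

Theorem 7 is tight. Transitive closure is unbounded, and repeated squaring computes it with $O(\log n)$ MGNN layers of fixed order and dimension.

## 4 A RECURSIVE PROGRAM AT THE THRESHOLD

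We now show that Theorem 5 is sharp even for Datalog programs. We write numbers in binary and name each digit position by another number written in the same way. We use unary predicates $Z$ and $\mathit{Out}$, and binary predicates $E_0$, $E_1$, and $E_\top$.

For $i\ge1$, call $\ell=\lfloor\log i\rfloor$ the *leading position* of $i$. Let $\mathrm{dg}(i,j)$ be bit $j$ of $i$ for $0\le j<\ell$, and let $\mathrm{dg}(i,\ell)=\top$.

**Definition 8.** *In a dataset $D$, a constant $x$* represents $0$ *if $Z(x)\in D$. It* has digit $b$ at position $j$ *if $E_b(x,y)\in D$ for some $y$ representing $j$. It* represents $i\ge1$ *if it has digit $\mathrm{dg}(i,j)$ at every position $j\le\lfloor\log i\rfloor$.*

*A* zero clash *is a pair of facts $Z(x)$ and $E_b(x,y)$. A* clash at position $j$ *is a constant with two different digits at position $j$. If $D$ has a clash of either kind, then $T_{\mathrm{cl}}(D)=\{\mathit{Out}(z)\mid Z(z)\in D\}$. Otherwise, $T_{\mathrm{cl}}(D)=\emptyset$.*

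The definition is well founded because $\lfloor\log i\rfloor<i$. The following program $\mathcal P_{\mathrm{cl}}$ computes equality and successor of represented numbers by scanning their digits. It contains rule (3) for each digit $b$, and rule (4) for $Q\in\{\mathit{Same},\mathit{Carry}\}$.

$$\begin{aligned}
\mathit{Eq}(x,x')&\leftarrow Z(x)\wedge Z(x') &&(2)\\
\mathit{Dig}_b(x,p)&\leftarrow E_b(x,y)\wedge \mathit{Eq}(y,p) &&(3)\\
Q(x,x',p)&\leftarrow E_\top(x,y)\wedge E_\top(x',y')\wedge Z(p) &&(4)\\
Q'(x,x',p')&\leftarrow Q(x,x',p)\wedge \mathit{Dig}_b(x,p)\wedge \mathit{Dig}_{b'}(x',p)\wedge \mathit{Su}(p,p') &&(5)\\
\mathit{Eq}(x,x')&\leftarrow \mathit{Same}(x,x',p)\wedge \mathit{Dig}_\top(x,p)\wedge \mathit{Dig}_\top(x',p) &&(6)\\
\mathit{Su}(x,x')&\leftarrow \mathit{Done}(x,x',p)\wedge \mathit{Dig}_\top(x,p)\wedge \mathit{Dig}_\top(x',p) &&(7)\\
\mathit{Su}(x,x')&\leftarrow \mathit{Carry}(x,x',p)\wedge \mathit{Dig}_\top(x,p)\wedge \mathit{Dig}_0(x',p)\\
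&\qquad{}\wedge \mathit{Su}(p,p')\wedge \mathit{Dig}_\top(x',p') &&(8)\\
\mathit{Su}(x,x')&\leftarrow Z(x)\wedge \mathit{Dig}_\top(x',x) &&(9)\\
\mathit{Out}(z)&\leftarrow Z(z)\wedge \mathit{Dig}_b(x,p)\wedge \mathit{Dig}_{b'}(x,p) &&(10)\\
\mathit{Out}(z)&\leftarrow Z(z)\wedge Z(x)\wedge E_b(x,y) &&(11)
\end{aligned}$$

Rule (10) is included for all $b\ne b'$, and rule (11) for all $b$. Rule (5) is included for the following *transitions* $(Q,b,b',Q')$, where $e\in\{0,1\}$:

$$(\mathit{Same},e,e,\mathit{Same}),\quad(\mathit{Carry},1,0,\mathit{Carry}),\quad(\mathit{Carry},0,1,\mathit{Done}),\quad(\mathit{Done},e,e,\mathit{Done}).$$

**Theorem 9.** *The operator $T_{\mathrm{cl}}$ equals $T^\infty_{\mathcal P_{\mathrm{cl}}}$ and is not bounded. On datasets with at most $n\ge3$ constants, the following hold.*

1. *A GNN of order 2 computes $T_{\mathrm{cl}}$ with $\log^*n+5$ layers.*
2. *There is a block of max layers with integer weights, independent of $n$, such that one padding layer followed by at least $\log^*n+4$ repetitions of the block computes $T_{\mathrm{cl}}$. The activation is the truncated ReLU, and all features are Boolean.*
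3. *Every MGNN of order $k$ and dimension $d$ that computes $T_{\mathrm{cl}}$ has at least $\log(n/2k)/\log(1+kd)$ layers.*

The program checks that a constant has all of its digits by visiting their positions one after another. A GNN with negative weights instead checks, in constantly many layers, that no position is missing. Each such step exponentially enlarges the range of numbers that it can read. The clash rules make this shortcut safe: whenever a representation is ambiguous, the answer is already known.

## 5 DEPTH ABOVE THE THRESHOLD

In a clash-free dataset, the digit positions of a represented number form a linear order. Further rules can compute over this order. We use this first to fill the range between $\log^*n$ and $\log n$.

**Theorem 10.** *Let $f:\mathbb N\to\mathbb N$ be nondecreasing and computable in time polynomial in $n$, with $f(n)\le\log n$ for $n\ge1$. There is a recursive program whose operator is computed by GNNs of order 3 with $O(\log^*n+f(n))$ layers. Every GNN that computes this operator on datasets with at most $n\ge7$ constants has at least $f(\lfloor(n-4)/3\rfloor)$ layers.*

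For example, there are programs whose optimal depths are $\Theta(\log\log n)$ and $\Theta(\sqrt{\log n})$.

The construction also has consequences for data complexity. Circuits below have negation gates and AND and OR gates of unbounded fan-in. A dataset over $n$ constants is given by one bit per possible fact. A *projection* is a reduction in which each output bit is a constant, an input bit, or a negated input bit.

**Theorem 11.** *For every language $K\subseteq\{0,1\}^*$ decidable in polynomial time, there is a recursive program $\mathcal P_K$ with the following properties.*

1. *The language $K$ reduces by polynomial-size projections to deciding whether $T^\infty_{\mathcal P_K}(D)\ne\emptyset$.*
2. *The operator $T^\infty_{\mathcal P_K}$ is computed by circuits of polynomial size and depth $O(\log^*n)$ with one layer of oracle gates for $K$.*

**Corollary 12.** *The operator of $\mathcal P_{\mathrm{cl}}$ is neither bounded nor first-order definable, yet parity does not reduce to it by circuits of constant depth and polynomial size. In particular, it is not hard for $\mathrm{TC}^0$, $\mathrm{NC}^1$, or logarithmic space under such reductions.*

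## 6 RELATED WORK

*Rule extraction from GNNs.* Tena Cucala et al. (2022; 2023) extract finite programs from monotonic max and max-sum GNNs. Wałęga & Cuenca Grau (2026a; 2026b) replace restrictions on weights by semantic preservation properties, for local classifiers of fixed depth. Theorem 5 also covers nonlocal and higher-order GNNs whose depth grows, and Theorem 9 shows where this extension must stop. Pflueger et al. (2024) and Bonet (2026) study what recurrent GNNs can express, whereas our concern is how many iterations they need.

*Boundedness and homomorphism preservation.* Ajtai & Gurevich (1994) proved that a Datalog query is first-order definable only if it is bounded. Rossman (2008) proved the homomorphism preservation theorem for first-order logic on finite structures, and Rossman (2025) obtained a version that preserves quantifier rank. These are the closest predecessors of Theorem 5, and each concerns one fixed formula. The even–odd construction in our proof is in the tradition of Cai et al. (1992), as is the proof of Rossman (2025). Theorem 7 adapts the classical argument behind the logarithmic gap for Datalog evaluation (see Kanellakis, 1988).

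*Iterated logarithms in logic.* Nested binary encodings are a standard tool for nonelementary lower bounds (Frick & Grohe, 2004; Dawar et al., 2007). A nonelementary gap between first-order and existential-positive sentences is due to Gurevich and Shelah (see Rossman, 2008). Pikhurko et al. (2006) found $\log^*n$ bounds on the quantifier rank needed to define individual graphs. Definition 8 builds on these ideas. What it adds is a single positive Datalog program that handles all levels of nesting and can be evaluated at small depth on all datasets, including malformed ones.

*Dichotomies in data complexity.* A finite-domain constraint satisfaction problem is first-order definable or hard for logarithmic space (Larose & Tesson, 2009). Ontology-mediated queries in $\mathcal{EL}$ are in $\mathrm{AC}^0$, NL-complete, or P-complete (Lutz & Sabellek, 2022). Corollary 12 shows that the alternative between first-order definability and hardness does not extend to all of Datalog.

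## 7 CONCLUSION AND FUTURE WORK

For equivariant GNNs without identifiers, monotonicity under homomorphisms guarantees a finite equivalent program up to depth $(1-\varepsilon)\log^*n$, and the guarantee fails at depth $\log^*n+5$. At fixed order and dimension, nonnegative weights move the threshold to order $\log n$.

Our lower bounds do not cover GNNs with node identifiers or positional encodings. The program attaining the threshold was designed for that purpose and uses nonlinear recursion. It remains to determine the thresholds for linear and for monadic programs, and to see how far Corollary 6 extends towards logarithmic depth.

## A PROOFS

### A.1 Proof of Proposition 4

We first recall the bijection game of Hella (1996). For nonempty tuples $\bar a$ and $\bar b$, write $(D,\bar a)\equiv_0(D',\bar b)$ if they satisfy the same atoms and equalities. Write $(D,\bar a)\equiv_{\ell+1}(D',\bar b)$ if there is a bijection $g:\mathsf{cn}(D)\to\mathsf{cn}(D')$ such that $(D,\bar ac)\equiv_\ell(D',\bar b\,g(c))$ for every $c\in\mathsf{cn}(D)$.

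**Lemma A1.** *Suppose that $(D,\bar a)\equiv_\ell(D',\bar b)$. Then, for all indices $i_1,\dots,i_k$, every GNN of order $k$ assigns the same layer-$\ell$ vector to $v=(a_{i_1},\dots,a_{i_k})$ and $v'=(b_{i_1},\dots,b_{i_k})$.*

*Proof.* For $\ell=0$, this holds by Definition 1. For $\ell+1$, take the bijection $g$ and apply the induction hypothesis to $\bar ac$ and $\bar b\,g(c)$. It shows that $v$ and $v'$ have the same layer-$\ell$ vector. The same holds for the tuples obtained from them by placing $c$ and $g(c)$, respectively, in any position $i$. Since $g$ is a bijection, the multisets $M_i$ coincide. Thus $F^{\ell+1}$ receives the same arguments at $v$ and $v'$. □

A *structure* is a dataset together with a finite domain containing its constants. Regard $D$ as a structure with domain $V=\mathsf{cn}(D)$, and let $X\subseteq V$. An *$X$-structure* is a structure $B$ with a homomorphism to $D$, called its *projection*, that satisfies two conditions:

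- each $x\in X$ belongs to $B$ and is the only element projected to $x$;
- $B$ and $D$ have the same facts over $X$.

The *fibre* of $c\in V$ is the set of elements projected to $c$. For $I\subseteq V$, let $B[I]$ be the substructure induced by the fibres of the elements of $I$.

We combine $X$-structures in two ways. Their *sum* is their disjoint union with the copies of $X$ identified. Their *product* has as elements the tuples with one element from each factor, all with the same projection. A fact holds in the product if it holds in every coordinate, and $(x,\dots,x)$ is identified with $x$ for $x\in X$. Both operations produce $X$-structures, and both commute with restriction to any $I\supseteq X$.

A *$q$-matching* from $P$ to $N$ assigns an isomorphism

$$\Phi_s:P[X\cup s]\to N[X\cup s]$$

to each sequence $s$ of at most $q$ distinct elements of $V\setminus X$, including the empty sequence. Each $\Phi_s$ must preserve projections and must extend $\Phi_t$ for every prefix $t$ of $s$.

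A structure has *tree-depth at most $q$ over $X$* if its elements outside $X$ admit a forest as in Section 3.

**Lemma A2.** *For all $X\subseteq V$ and $q\ge0$, there are $X$-structures $P$, $N$, and $U$ such that*

1. *there are projection-preserving homomorphisms $D\to P$ and $N\to U$;*
2. *$U$ has tree-depth at most $q$ over $X$;*
3. *there is a $q$-matching from $P$ to $N$; and*
4. *every fibre of $P$ and $N$ has at most $2^{(2a)^q}$ elements, where $a=|V|$.*

*Proof.* We use induction on $q$. If $q=0$ or $X=V$, take $P=D$ and $N=U=D[X]$.

Otherwise, for each $b\in V\setminus X$, let $P^b$, $N^b$, and $U^b$ be the structures for $X\cup\{b\}$ and $q-1$. They are also $X$-structures. For $S\subseteq V\setminus X$, define

$$W_S=\prod_{b\in S}N^b\times\prod_{b\in V\setminus(X\cup S)}P^b .$$

Let $P$ be the sum of the $W_S$ with $|S|$ even, let $N$ be the sum of the $W_S$ with $|S|$ odd, and let $U$ be the sum of all $U^b$.

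For property 1, the homomorphisms $D\to P^b$ combine into a homomorphism $D\to W_\emptyset\subseteq P$. If $|S|$ is odd, choose $b\in S$, map $W_S$ to its factor $N^b$, and then map that factor to $U^b$. These maps fix $X$, so together they give $N\to U$.

For property 2, place $b$ above the forest of $U^b$, and take the disjoint union of the resulting trees.

For property 3, let the map for the empty sequence be the identity on $X$. Consider a sequence $s=bt$ with first element $b$. The matching from $P^b$ to $N^b$ provides an isomorphism $\varphi_t:P^b[X\cup s]\to N^b[X\cup s]$. We obtain an isomorphism

$$W_S[X\cup s]\to W_{S\triangle\{b\}}[X\cup s]$$

by changing coordinate $b$ only: we apply $\varphi_t$ if $b\notin S$, and $\varphi_t^{-1}$ if $b\in S$. The map $S\mapsto S\triangle\{b\}$ is a bijection from the even sets to the odd sets. Hence these isomorphisms, which fix $X$, combine into an isomorphism $\Phi_s$. The prefix condition is inherited from the maps $\varphi_t$.

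For property 4, there are at most $2^a$ summands, each with at most $a$ factors. The logarithm of the size of a fibre is therefore at most $a+a(2a)^{q-1}\le(2a)^q$. □

The next lemma is a quantitative form of a standard fact (Nešetřil & Ossona de Mendez, 2006).

**Lemma A3.** *Let $U$ have tree-depth at most $q\ge1$ over $X$, where $|X|\le2$. Then a homomorphism fixing $X$ maps $U$ to a substructure with $M$ elements, where $\log^*M\le q+\log^*q+O(1)$.*

*Proof.* Label each vertex of the forest with the facts that contain it and otherwise contain only its ancestors or elements of $X$. In labels, name the vertex and its ancestors by their levels. There are at most $2^\lambda$ labels at each level, where $\lambda=\delta(2q+3)$.

If two siblings, or two roots, carry isomorphic labelled subtrees, then mapping one subtree onto the other is a homomorphism. Delete the first subtree, and repeat for as long as possible.

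Put $t_1=2^\lambda$ and $t_{h+1}=2^{\lambda+t_h}$. At any given level of the remaining forest, there are at most $t_h$ possible subtrees with at most $h$ vertices per branch. Indeed, such a subtree is determined by its root label and a set of smaller subtrees. Hence $M\le2+q\,t_q^{\,q}$.

The numbers $z_h=t_h+\lambda+1$ satisfy $z_{h+1}=2^{z_h-1}+\lambda+1\le2^{z_h}$. Since $z_1=2^{O(q)}$, it follows that $\log^*z_q\le q+\log^*q+O(1)$. Finally, $q\le z_q$, so $\log^*M\le\log^*z_q+O(1)$. □

*Proof of Proposition 4.* Let $X$ be the set of constants of $\alpha$, and take $P$, $N$, and $U$ from Lemma A2. Call an element *active* if it occurs in a fact.

If $|s|<q$, then $\Phi_s$ and its inverse preserve activity. To see this, take a fact containing an element of the domain of $\Phi_s$. That fact lies in the domain of $\Phi_s$ or of $\Phi_{sc}$ for some $c$, so its image is a fact. The argument for the inverse is the same.

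We claim that $(P,\bar a)\equiv_\ell(N,\Phi_s(\bar a))$ whenever $|s|+\ell<q$ and $\bar a$ is a nonempty tuple of active elements in the domain of $\Phi_s$. For $\ell=0$, this holds because $\Phi_s$ is an isomorphism. For the inductive step, define $g$ on the fibre of $c$ as $\Phi_s$ if $c\in X\cup s$, and as $\Phi_{sc}$ otherwise. By the preceding paragraph, $g$ restricts to a bijection between the active elements. The prefix condition and the induction hypothesis then give the claim.

The homomorphism $D\to P$ fixes $X$, so the elements of $X$ are active and $\alpha\in T(P)$. Both $P$ and $N$ have at most $a2^{(2a)^q}$ constants, so the GNN agrees with $T$ on both. The claim for the empty sequence and Lemma A1 now give $\alpha\in T(N)$.

Let $U'$ be the substructure of $U$ from Lemma A3. The homomorphisms $N\to U\to U'$ fix $X$, so $\alpha\in T(U')$. Regard $\alpha\leftarrow U'$ as a rule by treating its constants as variables. It is captured by the criterion in Section 3. It has the required tree-depth and size, and the projection $U'\to D$ shows that it derives $\alpha$ on $D$. □

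### A.2 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Let $T$ be the operator, and let $\alpha\in T(D)$. Some captured rule derives $\alpha$ on $D$, namely $\alpha\leftarrow D$ with its constants treated as variables. Choose such a rule $\beta\leftarrow B$ with the least number $a$ of variables. Regarding $B$ as a dataset, we have $\beta\in T(B)$. We show that $a$ is bounded independently of $D$ and $\alpha$.

Put $n=a2^{(2a)^a}$, so that $\log^*n\le\log^*a+O(1)$. If $a$ is sufficiently large, a GNN with $L\le(1-\varepsilon)\log^*n$ layers agrees with $T$ on all datasets with at most $n$ constants, and $q=L+1\le a$. Proposition 4 then yields a captured rule with $M$ variables that derives $\beta$ on $B$.

By composing substitutions, this rule also derives $\alpha$ on $D$. Hence $a\le M$, and

$$\log^*a\le q+\log^*q+O(1)\le(1-\varepsilon)\log^*a+o(\log^*a).$$

This fails for large $a$, so $a\le a_0$ for a constant $a_0$. Up to renaming and repetition of atoms, there are finitely many captured rules with at most $a_0$ variables. They form a program $\mathcal P$ with $T_{\mathcal P}=T$. □

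*Proof of Corollary 6.* Let $q=\max\{q_0,\lceil(4\log2a)^{1/\varepsilon}\rceil\}$ and $n=a2^{(2a)^q}$. Here $q_0$ is a constant that makes $n$ large enough for Definition 3 to apply. We have $\log\log n\le2q\log2a$, and therefore

$$(\log\log n)^{1-\varepsilon}\le q^{1-\varepsilon}\cdot2\log2a\le q/2<q.$$

Proposition 4 gives the required rule. □

### A.3 Proof of Theorem 7

**Lemma A4.** *If an MGNN of order $k$ and dimension $d$ with $L$ layers outputs $\alpha$ on $D$, then it outputs $\alpha$ on some $D'\subseteq D$ with at most $2k(1+kd)^L$ constants.*

*Proof.* Let $W(v,0)=\{v\}$. For $\ell\ge1$, choose for each colour and coordinate a neighbour $w$ that attains the corresponding maximum in (1) at $v$. Let $W(v,\ell)$ be the union of $W(v,\ell-1)$ and the sets $W(w,\ell-1)$ for these neighbours. Then $|W(v,\ell)|\le(1+kd)^\ell$.

Let $D'$ be an induced subdataset of $D$ in which all constants of $W(v,\ell)$ occur. By induction on $\ell$, the vector $\mathbf v^\ell$ on $D'$ is coordinatewise at least its value on $D$. The initial vectors are equal. In the inductive step, the chosen neighbours are still present, the matrices are nonnegative, and $\sigma$ is nondecreasing.

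Now let $v$ be the vertex at which $\alpha$ is read. For each constant of $W(v,L)$, choose one fact of $D$ containing it, and let $D'$ be induced by the constants of these facts. It has at most $2k(1+kd)^L$ constants. Since $\mathsf{cls}$ is nondecreasing, the MGNN outputs $\alpha$ on $D'$. □

*Proof of Theorem 7.* Given $\alpha\in T(D)$, choose $B\subseteq D$ with $\alpha\in T(B)$ and with the least number $n$ of constants. If $n$ is large, Lemma A4 gives $n\le2k(1+kd(n))^{L(n)}=n^{o(1)}$, which is impossible. Thus the captured rules $\alpha\leftarrow B$ obtained in this way have boundedly many variables, and they form a finite program for $T$. □

### A.4 Proof of Theorem 9

Define the *height* of a number by $\mathrm{ht}(0)=0$ and $\mathrm{ht}(i)=1+\mathrm{ht}(\lfloor\log i\rfloor)$. This function is nondecreasing, and $\mathrm{ht}(\mathrm{tow}(h))=h+1$. Hence every number below $2^n$ has height at most

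$$H=\log^*n+2.$$

**Lemma A5.** *Let $D$ have at most $n$ constants and no zero clash.*

1. *If a constant represents numbers $i<i'$, then $i\ge1$ and there is a clash at a position at most $\lfloor\log i\rfloor$.*
2. *If $D$ has a clash, then it has one at a position below $2^n$.*
3. *If $D$ has no clash, then every represented number is below $2^n$.*

*Proof.* For claim 1, the constant has an outgoing $E_\top$ fact because $i'\ge1$, so $i=0$ would give a zero clash. If $i$ and $i'$ have the same leading position, they differ at a lower bit. Otherwise, at the leading position of $i$, one has digit $\top$ and the other has a bit.

For claim 2, let $j$ be the least position of a clash, and assume $j\ge1$. Some constant represents $j$, so each of $0,\dots,\lfloor\log j\rfloor$ is represented. By claim 1 and the minimality of $j$, no constant represents two of these numbers. Thus $\lfloor\log j\rfloor+1\le n$. The same counting argument proves claim 3. □

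In a clash-free dataset, a constant $x$ thus represents at most one number, which we call its *value* $\mathrm{val}(x)$.

**Lemma A6.** *We have $T^\infty_{\mathcal P_{\mathrm{cl}}}=T_{\mathrm{cl}}$. On a clash-free dataset, the program derives*

- *$\mathit{Eq}(x,x')$ exactly when $\mathrm{val}(x)=\mathrm{val}(x')$;*
- *$\mathit{Su}(x,x')$ exactly when $\mathrm{val}(x)+1=\mathrm{val}(x')$; and*
- *$\mathit{Dig}_b(x,p)$ exactly when $x$ has digit $b$ at position $\mathrm{val}(p)$.*

*Each condition requires the values that it mentions to exist.*

*Proof.* For completeness, consider any dataset. We show by induction on $i$ that, if $x'$ represents $i$, the program derives $\mathit{Eq}(x,x')$ for each $x$ representing $i$, and $\mathit{Su}(x,x')$ for each $x$ representing $i-1$. Rule (2) covers $i=0$.

For $i\ge1$, let $\ell=\lfloor\log i\rfloor<i$, and choose constants $p_0,\dots,p_\ell$ representing $0,\dots,\ell$. The induction hypothesis gives every $\mathit{Su}(p_j,p_{j+1})$. Together with rule (3), it also gives $\mathit{Dig}_b(y,p_j)$ whenever $y$ has digit $b$ at position $j$. There are four cases.

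- If $x$ represents $i$, rules (4) and (5) derive $\mathit{Same}(x,x',p_\ell)$, and rule (6) applies.
- If $x$ represents $i-1=0$, rule (9) applies.
- If $x$ represents $i-1>0$ and $i=2^\ell$, rules (4) and (5) derive $\mathit{Carry}(x,x',p_{\ell-1})$, and rule (8) applies.
- If $x$ represents $i-1>0$ and $i\ne2^\ell$, the transitions follow binary incrementation to $\mathit{Done}(x,x',p_\ell)$, and rule (7) applies.

Consequently, every clash triggers rule (10) or (11).

For soundness, consider a clash-free dataset. We show by induction on derivations that derived facts satisfy the three listed conditions and the following invariant. If $Q(x,x',p)$ is derived, then $p$ has a value $j$, and $x$ and $x'$ have digits in $\{0,1\}$ at positions $0,\dots,j-1$. Moreover, the numbers $u$ and $u'$ formed by these $j$ bits satisfy

$$\begin{array}{ll}
u=u'&\text{if }Q=\mathit{Same},\\
u=2^j-1\text{ and }u'=0&\text{if }Q=\mathit{Carry},\\
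u+1=u'&\text{if }Q=\mathit{Done}.
\end{array}$$

Rule (4) establishes the invariant for $j=0$, and each transition preserves it. Given the invariant, the values of $(x,x')$ in the heads of rules (6), (7), and (8) are $(2^j+u,2^j+u)$, $(2^j+u,2^j+u+1)$, and $(2^{j+1}-1,2^{j+1})$, respectively. Rules (2), (3), and (9) are sound by Definition 8. Hence neither rule (10) nor rule (11) applies. □

*Proof of Theorem 9.* The equality of the two operators is Lemma A6.

**Unboundedness and claim 3.** For $\ell\ge0$, let $C_\ell$ have the constants $c_i$ for $i\in\{0,\dots,\ell\}\cup\{2^\ell\}$. Its facts are $Z(c_0)$ and $E_{\mathrm{dg}(i,j)}(c_i,c_j)$ for each such $i\ge1$ and each $j\le\lfloor\log i\rfloor$. By induction, $c_i$ represents $i$ and no other number, and $C_\ell$ has no clash.

Take $\ell=n-3$, and add a fresh constant $x$ with facts $E_0(x,c_{2^\ell})$ and $E_1(x,c_{2^\ell})$. The resulting dataset has $n$ constants and a clash. In any of its subsets, a clash can occur only at $x$, and only if $c_{2^\ell}$ still represents $2^\ell$. That requires all of $c_0,\dots,c_\ell$.

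Thus every subset on which $T_{\mathrm{cl}}$ derives $\mathit{Out}(c_0)$ contains all $n$ constants. As $n$ is arbitrary, $T_{\mathrm{cl}}$ is not bounded. Lemma A4 gives $n\le2k(1+kd)^L$, which is claim 3.

**Claim 1.** Let $\mathrm{Rep}_h(x)$ be the finite set of numbers of height at most $h$ that $x$ represents. The set $\mathrm{Rep}_0(x)$ is determined by whether $Z(x)$ holds. The set $\mathrm{Rep}_{h+1}(x)$ is determined by this bit and by the pairs $(b,\mathrm{Rep}_h(y))$ with $E_b(x,y)\in D$.

Layer $h+1$ stores at $(x,y)$ its initial vector and numerical codes of $\mathrm{Rep}_h(x)$ and $\mathrm{Rep}_h(y)$. One layer suffices to update both sets, the first from the neighbours of colour 2 and the second from those of colour 1.

After layer $H+1$, one more layer determines whether $x$ has a zero clash or a clash at a position of height at most $H$. A last layer takes the disjunction of this bit over colour 1 and conjoins it with $Z(x)$. By Lemma A5, the result is correct. The number of layers is $H+3=\log^*n+5$.

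**Claim 2.** We maintain a bit $\mathit{Flag}$ and binary relations $\mathit{Le}$ and $\mathit{Nx}$, initially false and empty. We use the following first-order abbreviations:

$$\begin{aligned}
p\sim p'&:=\mathit{Le}(p,p')\wedge\mathit{Le}(p',p),\\
p\prec p'&:=\mathit{Le}(p,p')\wedge\neg\mathit{Le}(p',p),\\
d_b(x,p)&:=\exists y\,(E_b(x,y)\wedge y\sim p),\\
\mathit{top}(x,t)&:=d_\top(x,t)\wedge\forall p\,\big(\mathit{Le}(p,t)\to Z(p)\vee\exists p'\,\mathit{Nx}(p',p)\big)\\
&\qquad\wedge\forall p\,\big(p\prec t\to d_0(x,p)\vee d_1(x,p)\big),\\
\mathit{num}(x)&:=Z(x)\vee\exists t\,\mathit{top}(x,t),\\
\mathit{one}(x,p)&:=\exists t\,\big(\mathit{top}(x,t)\wedge(p\sim t\vee(p\prec t\wedge d_1(x,p)))\big),\\
\mathit{gt}(x,y,p)&:=\mathit{one}(x,p)\wedge\neg\mathit{one}(y,p).
\end{aligned}$$

One *step* updates the state simultaneously. The new $\mathit{Flag}$ is true if the old one is true, if there is a zero clash, or if $d_b(x,p)\wedge d_{b'}(x,p)$ holds for some $x$, $p$, and $b\ne b'$. The new relations are

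$$\begin{aligned}
\mathit{Le}'(x,y):={}&\mathit{num}(x)\wedge\mathit{num}(y)\wedge\forall p\,\big(\mathit{gt}(x,y,p)\to\exists p'\,(p\prec p'\wedge\mathit{gt}(y,x,p'))\big),\\
\mathit{Nx}'(x,y):={}&\mathit{num}(x)\wedge\mathit{num}(y)\wedge\exists p\,\Big(\mathit{gt}(y,x,p)\wedge\forall p'\,\big(p'\prec p\to\mathit{gt}(x,y,p')\big)\\
&\qquad\wedge\forall p'\,\big(p\prec p'\to(\mathit{one}(x,p')\leftrightarrow\mathit{one}(y,p'))\big)\Big).
\end{aligned}$$

We show that, after $h+1$ steps, one of the following holds.

- **(a)** $\mathit{Flag}$ is true, and $D$ has a clash.
- **(b)** $\mathit{Flag}$ is false, and $D$ has neither a zero clash nor a clash at a position of height below $h$. The relations $\mathit{Le}$ and $\mathit{Nx}$ contain exactly the pairs representing numbers $i,j$ of height at most $h$ with $i\le j$ and $i+1=j$, respectively.

The first step sets $\mathit{Flag}$ exactly when there is a zero clash, and it produces $\mathit{Le}=Z\times Z$ and $\mathit{Nx}=\emptyset$. This settles $h=0$. Case (a) persists, so assume (b) for $h$.

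By Lemma A5, no constant represents two numbers of height at most $h$. Hence $\sim$, $\prec$, and $d_b$ describe equality, strict order, and digits for positions of height at most $h$. The next step therefore sets $\mathit{Flag}$ exactly when there is a clash at such a position.

Suppose that there is no such clash. Then no constant represents two numbers of height at most $h+1$. Let $t$ represent a number $\ell$ of height at most $h$. By downward induction, the second conjunct of $\mathit{top}(x,t)$ holds exactly when all of $0,\dots,\ell$ are represented. Thus $\mathit{top}(x,t)$ holds exactly when $x$ represents a number with leading position $\ell$.

It follows that $\mathit{num}$ selects the constants representing numbers of height at most $h+1$, and that $\mathit{one}$ describes their nonzero bits. For two such numbers, all positions up to the larger leading position are represented. The formulas for $\mathit{Le}'$ and $\mathit{Nx}'$ are therefore the usual definitions of binary comparison and incrementation. This proves (b) for $h+1$.

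By Lemma A5, after $H+2=\log^*n+4$ or more steps, $\mathit{Flag}$ is true exactly when $D$ has a clash.

It remains to implement one step by a fixed block, which we do with the standard translation of formulas into layers (cf. Barceló et al., 2020). Store the relations in Boolean features as $\mathit{Le}(x_1,x_2)$ and $\mathit{Nx}(x_1,x_2)$, and store $\mathit{Flag}$ at every vertex. Write the update formulas with variables $x_3,\dots,x_k$ for a fixed $k$. Replace each atom $\mathit{Le}(x_i,x_j)$ by

$$\exists x_1\exists x_2\,(x_1=x_i\wedge x_2=x_j\wedge\mathit{Le}(x_1,x_2)),$$

and treat $\mathit{Nx}$ likewise. The same device moves the updated relations back to positions 1 and 2.

Use one feature per subformula and the activation $\sigma(z)=\min\{1,\max\{0,z\}\}$. Conjunction, disjunction, and negation are computed as $\sigma(u+u'-1)$, $\sigma(u+u')$, and $\sigma(1-u)$. The quantifier $\exists x_i$ is the maximum over colour $i$. Features are copied by $\sigma(u)=u$, so the block can retain the initial vector. Its coordinate for $\mathit{Out}$ holds the conjunction of the new $\mathit{Flag}$ with $Z(x_1)$, and its other output coordinates are zero. The padding layer initialises all additional coordinates to zero. □

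### A.5 Proofs of Theorems 10 and 11 and Corollary 12

For a word $w=w_0\dots w_{\ell-1}$ over $\{0,1\}$, let $S_w$ be the structure on $\{0,\dots,\ell\}$ with a predicate for the first element, the successor relation, and letter predicates $L_0,L_1,L_\top$ spelling $w\top$.

We use the following classical result (Papadimitriou, 1985; see Dantsin et al., 2001). *For every polynomial-time map from words $w$ to subsets of $\{0,\dots,|w|\}$, some Datalog program derives a unary predicate $\mathit{Sel}$ on $S_w$ exactly at that subset.* The result is usually stated with negated input atoms allowed. These can be eliminated here. The complement of a letter predicate is the union of the other two. The complements of equality, successor, and the first-element predicate are positively definable from the transitive closure of successor.

Given such a program, we attach it to $\mathcal P_{\mathrm{cl}}$ as follows. First, add the rules

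$$\mathit{Pos}(x,p)\leftarrow\mathit{Same}(x,x,p)\wedge\mathit{Dig}_\top(x,p),\qquad\mathit{Pos}(x,p)\leftarrow\mathit{Pos}(x,p')\wedge\mathit{Su}(p,p').$$

Next, give each derived predicate of the attached program an additional first argument $x$. Replace its first-element, successor, and letter predicates by $Z$, $\mathit{Su}$, and $\mathit{Dig}_b(x,\cdot)$. Finally, add $\mathit{Pos}(x,p)$ to each body for every original variable $p$ of that rule.

Consider a clash-free dataset. By Lemma A6 and the invariant in its proof, $\mathit{Pos}(x,p)$ is derived exactly when $x$ has a positive value and $\mathrm{val}(p)$ is at most its leading position. Let $w$ be the word formed by the bits of $\mathrm{val}(x)$ below that position. We call $w$ *the word of $x$*.

The map $\mathrm{val}$ is a homomorphism from the structure seen by the attached program at $x$ onto $S_w$. Conversely, any choice of one constant for each position is a homomorphism in the other direction. Since Datalog is preserved under homomorphisms, we obtain the following.

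> **(∗)** On a clash-free dataset, $\mathit{Sel}(x,p)$ is derived exactly when $x$ has a positive value and $\mathrm{val}(p)$ is a selected position of the word of $x$.

Below, we also use unary predicates $\mathit{Src}$ and $\mathit{Tgt}$ and a binary predicate $R$.

*Proof of Theorem 10.* Attach a program that selects, in a word of length $\ell$, the positions up to $g(\ell)=\min\{\ell,2^{f(\ell)}\}$. Add the rules

$$\begin{aligned}
\mathit{Reach}(y,p)&\leftarrow\mathit{Src}(y)\wedge Z(p),\\
\mathit{Reach}(y',p')&\leftarrow\mathit{Reach}(y,p)\wedge R(y,y')\wedge\mathit{Su}(p,p'),\\
\mathit{Out}(z)&\leftarrow Z(z)\wedge\mathit{Reach}(y,p)\wedge\mathit{Tgt}(y)\wedge\mathit{Sel}(x,p).
\end{aligned}$$

By Lemma A6 and (∗), the program derives $\mathit{Out}$ on all of $Z$ in two cases, and derives no $\mathit{Out}$ fact otherwise. The first case is that there is a clash. The second is that some represented number has leading position $\ell$ and there is an $R$-walk of length at most $g(\ell)$ from $\mathit{Src}$ to $\mathit{Tgt}$.

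For the upper bound, proceed as in claim 1 of Theorem 9. After $O(\log^*n)$ layers, every vertex knows whether there is a clash. If there is none, it also knows the largest leading position $\ell<n$ of a represented number, if one exists.

Next, compute all $R$-distances up to $2^{f(n)}$ by repeated doubling. A vertex $(x,y,z)$ stores the current distance from $x$ to $y$. It obtains the distances from $x$ to $z$ and from $z$ to $y$ from its neighbours $(x,z,z)$ and $(z,y,z)$, which the equality bits identify. A second layer minimises their sum over colour 3. Thus $O(f(n))$ layers suffice. Since $g$ is nondecreasing and $g(\ell)\le2^{f(n)}$, constantly many further layers determine the output.

For the lower bound, let $\ell=\lfloor(n-4)/3\rfloor$ and $m=2^{f(\ell)}\le\ell$. We may assume $f(\ell)\ge1$. Add to $C_\ell$ two disjoint directed $R$-paths with vertices $(e,0),\dots,(e,m)$ for $e\in\{0,1\}$, and put $\mathit{Src}$ on $(0,0)$. Obtain $D^+$ by putting $\mathit{Tgt}$ on $(0,m)$, and $D^-$ by putting it on $(1,m)$. Both datasets have at most $3\ell+4\le n$ constants, and $\mathit{Out}(c_0)$ is derived only on $D^+$.

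We show that $(D^+,c_0)\equiv_r(D^-,c_0)$ for every $r<f(\ell)$. We maintain an interval $[s,t]$, initially $[0,m]$, with the following properties:

- no chosen path vertex $(e,j)$ has $s<j<t$;
- chosen path vertices with $j\le s$, and chosen constants of $C_\ell$, are mapped to themselves;
- chosen path vertices with $j\ge t$ are mapped to $(1-e,j)$.

While $t-s\ge2$, this correspondence preserves all atoms and equalities. In the next round, let $u=(s+t)/2$. Use the bijection that exchanges the two paths at all positions $j\ge u$ and fixes everything else. If the new constant is a path vertex with $j\ge u$, continue with $[s,u]$. Otherwise, continue with $[u,t]$. After $r<f(\ell)$ rounds, the interval still has length at least 2. By Lemma A1, at least $f(\ell)$ layers are needed. □

*Proof of Theorem 11.* Attach a program that selects position 0 if $w\in K$ and selects nothing otherwise. Let $\mathcal P_K$ be the result of adding

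$$\mathit{Out}(z)\leftarrow Z(z)\wedge\mathit{Src}(x)\wedge\mathit{Sel}(x,p).$$

By Lemma A6 and (∗), it derives $\mathit{Out}$ on all of $Z$ if there is a clash or the word of some constant in $\mathit{Src}$ belongs to $K$. Otherwise, it derives no $\mathit{Out}$ fact.

For property 1, map a word $w$ of length $\ell$ to $C_\ell$ extended by a fresh constant $x$ with facts $\mathit{Src}(x)$, $E_\top(x,c_\ell)$, and $E_{w_j}(x,c_j)$ for $j<\ell$. This map is a projection, the dataset is clash-free, and the word of $x$ is $w$.

For property 2, introduce gates $\rho(x,j)$ and $\gamma_b(x,j)$ for every constant $x$ and every $j<n$. They state that $x$ represents $j$ and that $x$ has digit $b$ at position $j$:

$$\rho(x,0)=Z(x),\qquad\gamma_b(x,j)=\bigvee_y\big(E_b(x,y)\wedge\rho(y,j)\big),\qquad\rho(x,i)=\bigwedge_{j\le\lfloor\log i\rfloor}\gamma_{\mathrm{dg}(i,j)}(x,j).$$

There are polynomially many gates, and their depth is $O(\mathrm{ht}(n))=O(\log^*n)$.

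Two constants $y$ and $y'$ represent a common number below $2^n$ exactly when both are in $Z$ or

$$\bigvee_{\ell<n}\Big(\gamma_\top(y,\ell)\wedge\gamma_\top(y',\ell)\wedge\bigwedge_{j<\ell}\ \bigvee_{b\in\{0,1\}}\big(\gamma_b(y,j)\wedge\gamma_b(y',j)\big)\Big)$$

holds. By Lemma A5, constantly many additional levels therefore decide whether there is a clash.

If there is no clash, all leading positions are below $n$. For each $x$ and each $\ell<n$, apply an oracle gate to $\gamma_1(x,0),\dots,\gamma_1(x,\ell-1)$. Conjoin its answer with $\mathit{Src}(x)$ and with

$$\gamma_\top(x,\ell)\wedge\bigwedge_{j<\ell}\big(\gamma_0(x,j)\vee\gamma_1(x,j)\big).$$

Take the disjunction of these gates and the clash test. Conjoining it with $Z(z)$ gives the bit for $\mathit{Out}(z)$. □

*Proof of Corollary 12.* The operator $T_{\mathrm{cl}}$ is unbounded by Theorem 9. If it were first-order definable, the translation at the end of Section A.4 would compute it with constantly many layers, contradicting Theorem 5.

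The clash test in the preceding proof computes $T_{\mathrm{cl}}$ with polynomial size and depth $O(\log^*n)$, without oracle gates. A reduction of constant depth and polynomial size would give such circuits for parity. However, polynomial-size circuits for parity have depth $\Omega(\log n/\log\log n)$ (Håstad, 1986). Since parity belongs to each of the three classes, the last claim follows. □
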